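# ONE LEADERBOARD FOR ALL PAIRS: THE PRICE OF COHERENT BENCHMARK FUSION UNDER TASK AND EVALUATOR SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fusing benchmark scores with a few deployment scores can sharpen each model's estimated mean while blurring the differences between models. Each difference can be estimated efficiently from the scores of its two models, but these estimates need not come from any single leaderboard. We determine how many labels one leaderboard of $K$ models needs to match every pairwise efficiency bound. Let $n$ be the number of target tasks scored by both evaluators.

First, we consider bounded scores with conditional-mean invariance, a bounded density ratio, optimal pairwise coefficients of bounded kernel norm, and sufficiently accurate nuisance estimates. A group lasso with one shared penalty then matches all the bounds, up to a vanishing additive error, whenever $\log K=o(n)$. No estimator does so uniformly otherwise, even without covariates.

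Second, for Gaussian scores without covariates and large $K$ and $n$, we bound the minimax ratio of pairwise risk to pairwise efficiency bound. Its excess over one is of order $\log K/n$, up to a logarithmic factor, when $\log K/n$ is small. The ratio equals $K^{(4+o(1))/n}$ when both $n$ and $\log K/n$ diverge.

Third, arbitrary pairwise estimates can be linearly reconciled into one leaderboard at vanishing relative cost, provided their error second moments are known to standardized accuracy $o(\log^{-4}K)$.

## 1 INTRODUCTION

Benchmarks are used to choose between models, so the differences between scores matter as much as the scores themselves. Anonymous (2027) derives the efficiency bound for one model's deployment mean when a benchmark sample is combined with a small target sample scored by two evaluators. Under suitable conditions, the Covariate-Adaptive Fusion Estimator (CAFE) attains that bound. To rank models, CAFE is run on each model separately. Under evaluator shift, its Table 1(B) reports a fall in mean absolute error from 1.04 to 0.91 points with 500 labels, relative to the target sample mean. Full-rank recovery also falls, from 56% to 52%. We ask how far the accuracy of the comparisons can be improved.

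There are three obvious approaches, and each has a defect.

- Fusing each model separately can inflate the variance of a difference by an arbitrarily large factor (Example 1).
- Fusing each pair separately attains the pair's efficiency bound. However, the estimated differences need not add up around a triangle, and can form cycles.
- Regressing on all $K$ benchmark scores at once gives a leaderboard. However, the Gaussian least-squares estimator pays a variance factor $(n-2)/(n-K-2)$, so it needs $n\gg K$.

We show that the requirement for matching all pairwise bounds with one leaderboard is $n\gg\log K$. Under the conditions of Section 4, this is achieved by the **Shared-Penalty Fusion Estimator (SPFE)**, which fits one regression per model and never examines a pair (Theorem 1). The regression on all models need not be sparse. The requirement is necessary for every estimator (Theorem 2).

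That guarantee is additive, which says little about two nearly identical models. We therefore also study relative error. In the Gaussian model without covariates, we locate the minimax price of coherence, including its exact exponent when labels are scarce (Theorem 3). For other distributions, we obtain a relative guarantee from an estimate of the error covariance (Theorem 4).

## 2 LEADERBOARD SETTINGS

We use the different-evaluator setting of Anonymous (2027), with one coordinate per model. The source sample has $n_{\mathcal S}$ i.i.d. records $(X,Y)$. The independent target sample has $n_{\mathcal T}$ i.i.d. records $(X,R,RY,R\widetilde Y)$. Here $Y$ and $\widetilde Y$ contain the benchmark- and target-evaluator scores, and $R$ is an independent Bernoulli variable with known mean $\alpha$. The estimand is $\mu=\mathbb E_{\mathcal T}\widetilde Y\in\mathbb R^K$, with $K\ge2$. Write

$$n=\alpha n_{\mathcal T},\qquad \tau=n/n_{\mathcal S},\qquad \kappa=(\log K)/n .$$

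**Assumption 1.** The scores lie in $[-1,1]^K$. They satisfy $\mathbb E_{\mathcal S}[Y\mid X]=\mathbb E_{\mathcal T}[Y\mid X]=m(X)$. The density ratio $q=p_{\mathcal T}/p_{\mathcal S}$ is at most $\bar q$.

Let $\widetilde m(X)=\mathbb E_{\mathcal T}[\widetilde Y\mid X]$, $Z=Y-m(X)$ and $\widetilde Z=\widetilde Y-\widetilde m(X)$. Let $\mathcal E$ be the set of pairs $f=(j,k)$ with $j<k$, and write $\nabla_fv=v_j-v_k$. A vector in $\mathbb R^{\mathcal E}$ is *coherent* if it equals $\nabla v$ for some $v\in\mathbb R^K$.

Fusion with a coefficient function $a(X)\in\mathbb R^K$ and the true nuisance functions estimates $\nabla_f\mu$ with variance $V_f(a)/n$, where

$$V_f(a)=\alpha\operatorname{Var}_{\mathcal T}(\nabla_f\widetilde m)+\mathbb E_{\mathcal T}(\nabla_f\widetilde Z-a^\top Z)^2+\tau\,\mathbb E_{\mathcal S}(q\,a^\top Z)^2. \tag{1}$$

The *pairwise bound* $V_f$ is the infimum of (1) over coefficients supported on the two models in $f$. Its normal equation is the vector form of the tangent-space condition in Appendix D.2 of Anonymous (2027). Thus $V_f$ is the efficiency bound when only these two models are observed. Our proofs use only its definition through (1).

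The *excess risk* of a leaderboard $\widehat\mu$ is

$$\Delta(\widehat\mu)=\max_{f\in\mathcal E}\big\{n\,\mathbb E(\nabla_f\widehat\mu-\nabla_f\mu)^2-V_f\big\}_+ .$$

**Example 1 (Separate fusion can harm comparisons).** Take no covariates, independent random signs $U,U_k,W_k$, and $\epsilon\in(0,1]$. In both populations, set $\widetilde Y_k=(U+\epsilon U_k)/3$ and $Y_k=\widetilde Y_k+W_k/3$. CAFE's optimal coefficient is

$$a^*=\frac{1+\epsilon^2}{(2+\epsilon^2)(1+\tau)}\ge\frac1{2(1+\tau)}.$$

The noise $W_k$ alone contributes $2(1+\tau)a^{*2}/9\ge1/\{18(1+\tau)\}$ to (1). Ignoring the benchmark gives $2\epsilon^2/9$. Shared task difficulty cancels in a difference, whereas judge noise does not.

## 3 RELATED WORK

**Fusion and prediction-powered evaluation.** The variance criterion (1) comes from Anonymous (2027), which builds on mean-exchangeable borrowing (Li et al., 2023). Prediction-powered inference uses related control variates (Angelopoulos et al., 2023), including several predictors at once (Cowen-Breen et al., 2026). Chatzi et al. (2024) and Sargent et al. (2026) apply it to ranking from preference data. The least-squares loss factor above is classical (Lavenberg and Welch, 1981). High-dimensional versions treat a single mean, with efficiency guarantees based on sparsity or accurate estimation of the full regression (Leluc et al., 2021; Zhang and Bradic, 2022). We instead require one vector to compete with a different regression for every pair.

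**Reconciliation.** Least squares can turn pairwise estimates into scores (Jiang et al., 2011). In forecasting, such a projection improves a weighted *sum* of squared errors (van Erven and Cugliari, 2015; Panagiotelis et al., 2021). Generalized least squares improves *each* error, but requires the error covariance (Wickramasuriya et al., 2019). We know of no earlier determination of the labels needed to match all pairwise bounds.

**Techniques.** Theorem 1 combines the projection property of lasso residuals (Tibshirani and Taylor, 2012) with a persistence argument (Greenshtein and Ritov, 2004). The upper bound in Theorem 3 follows the pattern of defensive forecasting (Vovk et al., 2005) and sleeping experts (Blum and Mansour, 2007). Its lower bound reduces to the recovery threshold in sparse regression (Reeves et al., 2019). Theorem 4 uses the localization theorem of Schild et al. (2018). Goranci et al. (2024) used that theorem with mixtures of electrical flows for oblivious routing.

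## 4 SPFE: SHARED-PENALTY FUSION ESTIMATOR

### 4.1 Construction and Guarantee

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel satisfies $\mathsf K(x,x)\le1$. For $b\in\mathcal H^K$, put $\|b\|_1=\sum_l\|b_l\|_{\mathcal H}$.

Given nuisance estimates, write $Z'=Y-\widehat m(X)$ and $\widetilde Z'=\widetilde Y-\widehat{\widetilde m}(X)$. With $\mathbb P$ denoting an empirical average, the coefficient for model $k$ is

$$\widehat b^{\,k}\in\arg\min_{b\in\mathcal H^K}\ \frac12\mathbb P_{\mathcal T}\Big[\frac R\alpha(\widetilde Z'_k-b^\top Z')^2\Big]+\frac\tau2\mathbb P_{\mathcal S}\big[(\widehat q\,b^\top Z')^2\big]+\lambda\|b\|_1 . \tag{2}$$

By the representer theorem, this is a finite-dimensional convex problem. Unlike in CAFE, every model uses all the benchmark scores, the penalty is unsquared, and $\lambda$ is shared. The next result shows that the differences of these fits are nearly optimal for the differenced problems.

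**Proposition 1.** *Let $L$ be a linear map from $\mathcal H^K$ to a semi-inner-product space. Suppose $b^k$ minimizes $\frac12\|y_k-Lb\|^2+\lambda\|b\|_1$ for each $k$. Then, for all $j,k$ and all $a\in\mathcal H^K$,*

$$\|y_j-y_k-L(b^j-b^k)\|^2\le\|y_j-y_k-La\|^2+4\lambda\|a\|_1 .$$

**Algorithm 1 (SPFE).** Assume that both sample sizes are multiples of six. Split each sample into three equal folds, indexed modulo three. For each fold $\ell$:

1. On half of fold $\ell+1$, fit $\widehat m$ and $\widehat{\widetilde m}$ with values in $[-1,1]^K$, and $\widehat q$ with values in $[0,\bar q]$.
2. On the other half, solve (2) for every $k$.
3. On fold $\ell$, compute
$$\widehat\mu_k^{(\ell)}=\mathbb P_{\mathcal T}\Big[\widehat{\widetilde m}_k+\frac R\alpha\{\widetilde Z'_k-(\widehat b^{\,k})^\top Z'\}\Big]+\mathbb P_{\mathcal S}\big[\widehat q\,(\widehat b^{\,k})^\top Z'\big].$$

Return the average $\widehat\mu$ of the three vectors.

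Define the nuisance errors

$$\epsilon_q=\|\widehat q-q\|_{2,\mathcal S},\qquad \epsilon_m=\max_k\|\widehat m_k-m_k\|_{2,\mathcal S},\qquad \epsilon_{\widetilde m}=\max_k\|\widehat{\widetilde m}_k-\widetilde m_k\|_{2,\mathcal T}.$$

**Assumption 2.** For some $\eta\le1$, we have $\mathbb E(\epsilon_q+\epsilon_m+\epsilon_{\widetilde m}+\sqrt n\,\epsilon_q\epsilon_m)^2\le\eta^2$.

The condition $\eta\to0$ is a mean-square version of the usual consistency and product-rate conditions, imposed uniformly over models.

**Theorem 1.** *Under Assumptions 1–2, for every $\lambda\in(0,1]$, $f\in\mathcal E$ and $a\in\mathcal H^K$, SPFE satisfies*

$$n\,\mathbb E(\nabla_f\widehat\mu-\nabla_f\mu)^2\le V_f(a)+4\lambda\|a\|_1+C(\|a\|_1^2+\lambda^{-2})(\sqrt\kappa+\eta),$$

*where $C$ depends only on $\alpha,\tau,\bar q$. The same bound holds with $\nabla_f$ replaced by any single coordinate.*

*In particular, suppose every $V_f$ is attained by a coefficient with $\|a\|_1\le A$. If $\lambda=(\sqrt\kappa+\eta)^{1/3}\le1$, then $\Delta(\widehat\mu)\le C'\lambda$, where $C'$ also depends on $A$.*

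**Remark 1.** The single-coordinate statement shows that SPFE also retains CAFE's efficiency for each mean, under the corresponding norm condition. The comparator $a$ may use any number of models, provided its norm is controlled.

### 4.2 The Label Requirement Is Necessary

Consider laws satisfying Assumption 1 in which $X$ is constant and every $V_f$ is attained by a coefficient of $\ell_1$-norm at most one. Let $\Delta^*(K,n)$ be the infimum, over all estimators, of the worst-case excess risk on this class.

**Theorem 2.** *Fix $\alpha$ and $\tau$, and let $n\to\infty$. Then $\Delta^*(K,n)\to0$ if and only if $\log K=o(n)$. If $\log K\ge cn$ for a constant $c\in(0,1]$, then*

$$\liminf\Delta^*(K,n)\ge\frac{c^2}{144(1+\tau)^2}.$$

Each individual pair remains a problem with only two control variates. The obstruction is that all the answers must come from one vector.

## 5 THE RELATIVE PRICE OF COHERENCE

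### 5.1 Gaussian Scores

In this subsection, Assumption 1 is replaced by a Gaussian model without covariates. We observe $n$ target records $(Y,\widetilde Y)\sim\mathcal N((m,\mu),\Sigma_{\mathcal T})$ and $n_{\mathcal S}\ge n$ source records $Y\sim\mathcal N(m,\Sigma_{\mathcal S})$. All parameters are unknown, and the two positive definite covariance matrices are unrelated. Define

$$\Gamma=\inf_{\widehat\mu}\ \sup_{m,\mu,\Sigma_{\mathcal S},\Sigma_{\mathcal T}}\ \max_{f\in\mathcal E}\ \frac{n\,\mathbb E(\nabla_f\widehat\mu-\nabla_f\mu)^2}{V_f}.$$

If coherence were not required, pairwise least squares would achieve the ratio $1+2/(n-4)$ for every $K$.

**Theorem 3.** *For each $\delta\in(0,1)$ there are positive constants $c_\delta,C_\delta,N_\delta$ such that, whenever $K,n\ge N_\delta$ and $n_{\mathcal S}\ge n$,*

$$c_\delta\,\kappa\,e^{(4-\delta)\kappa}\ \le\ \Gamma-1\ \le\ C_\delta\,\kappa\log(e+1/\kappa)\,e^{(4+\delta)\kappa}.$$

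*Consequently, as $K,n\to\infty$, $\Gamma\to1$ if and only if $\kappa\to0$, and $\Gamma$ is bounded if and only if $\kappa$ is bounded. If $n\to\infty$ and $\kappa\to\infty$, then $\Gamma=K^{(4+o(1))/n}$.*

**Remark 2.** The upper bound is constructive. It reconciles the pairwise estimates under a weighted exponential loss, and learns the weights from sample residuals. The lower bound uses two groups of models with nearly identical target scores within each group, and a source population with small variance. Mean invariance permits both features.

### 5.2 Arbitrary Pairwise Estimators

Let $d\in\mathbb R^{\mathcal E}$ be any estimator of $\nabla\mu$. Write $S=\mathbb E(d-\nabla\mu)(d-\nabla\mu)^\top$ and assume $0<S_{ff}<\infty$ for all $f$. A *linear reconciliation* is a matrix $\Pi$ that maps into the coherent vectors and fixes each of them.

**Theorem 4.** *Let $\delta\in(0,1/2]$. Suppose a fixed positive semidefinite matrix $\widehat S$ satisfies $|\widehat S_{ff'}-S_{ff'}|\le\delta\sqrt{S_{ff}S_{f'f'}}$ for all $f,f'$. A convex program depending only on $\widehat S$ and $\delta$ yields a linear reconciliation $\Pi$ such that*

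$$\mathbb E\{(\Pi d)_f-\nabla_f\mu\}^2\le(1+C\delta\log^4K)\,S_{ff}\qquad\text{for every }f,$$

*where $C$ is absolute. If $d$ is unbiased, so is $\Pi d$.*

**Remark 3.** Suppose $d$ is unbiased and is the sum of a source average and a target average. Suppose also that, for each pair, the centered summands have sub-Gaussian norm at most a fixed multiple of their standard deviation. By Bernstein's inequality, an independent pilot with $n_0\ge\log K$ records per population gives $\delta=O(\sqrt{\log K/n_0})$ with high probability. Then $n_0\gg\log^9K$ suffices for vanishing relative loss, however unequal the pairwise variances are.

## 6 DISCUSSION

Efficiency for each model does not imply efficiency for comparisons. Under the conditions above, one leaderboard can provide both with a label budget that is logarithmic in the number of models, and the logarithm cannot be removed.

Our results concern the mean squared error of differences, and do not directly determine the probability of recovering a full ranking. We have run no experiments. The rate in Theorem 1 and the power of the logarithm in Theorem 4 are not claimed to be sharp. A factor $\log(1/\kappa)$ separates the bounds in Theorem 3 for small $\kappa$.

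## REFERENCES

A. Angelopoulos, J. Duchi, and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.

Anonymous. From benchmark to deployment: Efficient evaluation of LLMs for health under task and evaluator shift. Under review at ICLR, 2027.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

I. Chatzi, E. Straitouri, S. Thejaswi, and M. Gomez-Rodriguez. Prediction-powered ranking of large language models. *NeurIPS*, 2024.

C. Cowen-Breen et al. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

M. Girshick and L. Savage. Bayes and minimax estimates for quadratic loss functions. *Second Berkeley Symposium*, 1951.

G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. *ITCS*, 2024.

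E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10, 2004.

X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127, 2011.

S. Lavenberg and P. Welch. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Science*, 27, 1981.

R. Leluc, F. Portier, and J. Segers. Control variate selection for Monte Carlo integration. *Statistics and Computing*, 31, 2021.

X. Li, W. Miao, F. Lu, and X.-H. Zhou. Improving efficiency of inference in clinical trials with external control data. *Biometrics*, 79, 2023.

A. Panagiotelis, G. Athanasopoulos, P. Gamakumara, and R. Hyndman. Forecast reconciliation: A geometric view with new insights on bias correction. *International Journal of Forecasting*, 37, 2021.

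I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

G. Sargent, W. W. Sun, Z. Zhang, and Y. Liu. Prediction-powered LLM ranking with adaptively collected human feedback. arXiv:2611.13186, 2026.

A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. *SODA*, 2018.

R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 40, 2012.

T. van Erven and J. Cugliari. Game-theoretically optimal reconciliation of contemporaneous hierarchical time series forecasts. In *Modeling and Stochastic Learning for Forecasting in High Dimensions*, Springer, 2015.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

S. Wickramasuriya, G. Athanasopoulos, and R. Hyndman. Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *JASA*, 114, 2019.

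Y. Zhang and J. Bradic. High-dimensional semi-supervised learning: in search of optimal inference of the mean. *Biometrika*, 109, 2022.

## A PROOFS

### A.1 Proof of Proposition 1

Let $r_k=y_k-Lb^k$. Compare $b^k$ with $b^k\pm tb$ and with $(1-t)b^k$, and let $t\downarrow0$. This gives

$$|\langle r_k,Lb\rangle|\le\lambda\|b\|_1\quad\text{for all }b,\qquad \langle r_k,Lb^k\rangle=\lambda\|b^k\|_1 .$$

Put $r=r_j-r_k$ and $b=b^j-b^k$. Then

$$\langle r,Lb\rangle=\lambda\|b^j\|_1+\lambda\|b^k\|_1-\langle r_j,Lb^k\rangle-\langle r_k,Lb^j\rangle\ge0,$$

and $\langle r,La\rangle\le2\lambda\|a\|_1$. Therefore

$$\|y_j-y_k-La\|^2=\|r+L(b-a)\|^2\ge\|r\|^2+2\langle r,L(b-a)\rangle\ge\|r\|^2-4\lambda\|a\|_1.\qquad\square$$

### A.2 Proof of Theorem 1

Fix a fold and condition on its nuisance estimates. Put $\epsilon=\epsilon_q+\epsilon_m+\epsilon_{\widetilde m}$. Throughout we use $\sum_l|b_l(x)|\le\|b\|_1$.

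**The fitted coefficients.** On the half-fold used in (2), define

$$\|(g,h)\|_n^2=\mathbb P_{\mathcal T}[Rg^2/\alpha]+\tau\mathbb P_{\mathcal S}[h^2],\qquad y_k=(\widetilde Z'_k,0),\qquad Lb=(b^\top Z',\ \widehat q\,b^\top Z').$$

Then (2) has the form required by Proposition 1. Comparison with $b=0$ gives $\|\widehat b^{\,k}\|_1\le2/(\alpha\lambda)$.

Expand $\|y_j-y_k-Lb\|_n^2$ in $b$, using the reproducing property. Its coefficients are averages of bounded random elements of $\mathbb R$, $\mathcal H$ or $\mathcal H\otimes\mathcal H$. On the target sample these elements are $R/\alpha$ times

$$\widetilde Z'_j\widetilde Z'_k,\qquad \widetilde Z'_jZ'_l\,\mathsf K(X,\cdot),\qquad Z'_lZ'_{l'}\,\mathsf K(X,\cdot)\otimes\mathsf K(X,\cdot).$$

On the source sample they are $\tau\widehat q^{\,2}$ times the last expression. There are $O(K^2)$ such averages. Let $D$ be the largest norm of their deviations from their means.

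An average of $N$ independent centered Hilbert-space elements, each of norm at most $B$, has norm exceeding $t$ with probability at most $2e^{-Nt^2/(2B^2)}$ (Pinelis, 1994). A union bound gives $\mathbb ED\le C\sqrt\kappa$.

The functions being squared are bounded by $C(1+\|b\|_1)$. Replacing the fitted nuisances by the true ones changes them by at most $C(1+\|b\|_1)\epsilon$ in $L_2$. Hence, simultaneously for all $b$,

$$\Big|\,\|y_j-y_k-Lb\|_n^2+\alpha\operatorname{Var}_{\mathcal T}(\nabla_f\widetilde m)-V_f(b)\Big|\le C(1+\|b\|_1)^2(D+\epsilon).$$

Apply this to $a$ and to $\widehat b=\widehat b^{\,j}-\widehat b^{\,k}$. Proposition 1 then yields

$$\mathbb EV_f(\widehat b)\le V_f(a)+4\lambda\|a\|_1+C(\|a\|_1^2+\lambda^{-2})(\sqrt\kappa+\eta). \tag{3}$$

**The held-out estimates.** Write $\nabla_f\widehat\mu^{(\ell)}-\nabla_f\mu=U_\ell+B_\ell$, where $B_\ell$ is the conditional mean given fold $\ell+1$. Mean invariance gives

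$$B_\ell=\mathbb E_{\mathcal S}\big[(\widehat q-q)\,\widehat b^\top(m-\widehat m)\big].$$

Thus $|B_\ell|\le\|\widehat b\|_1\epsilon_q\epsilon_m$, and $n\,\mathbb EB_\ell^2\le C\eta^2/\lambda^2$.

The variable $U_\ell$ has mean zero given the other two folds, while $U_{\ell+1}$ depends only on those folds. The three variables are therefore pairwise uncorrelated, and

$$n\,\mathbb E\Big(\frac13\sum_\ell U_\ell\Big)^2=\frac n3\,\mathbb EU_1^2 .$$

Given fold 2, the conditional expectation of $nU_1^2/3$ is $\alpha$ times the variance of the target summand plus $\tau$ times the variance of the source summand. With the true nuisances, this equals $V_f(\widehat b)$. By the same $L_2$ comparison, the fitted nuisances change it by at most $C\lambda^{-2}\epsilon$.

This conditional expectation is also at most $C\lambda^{-2}$. By Cauchy–Schwarz, the cross term with the biases therefore contributes at most $C\eta\lambda^{-2}$ to the scaled risk. Combining these bounds with (3) proves the inequality.

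For a single coordinate, compare model $k$ with the zero response, for which $b=0$ minimizes (2). The final assertion follows by taking $a$ optimal for each pair. $\square$

### A.3 Proof of Theorem 2

**Sufficiency.** Take $\mathcal H=\mathbb R$ and $\widehat q=q=1$. Estimate $m$ and $\widetilde m$ by sample averages of $Y$ in the source and $R\widetilde Y/\alpha$ in the target, truncated to $[-1,1]$. Hoeffding's inequality gives $\eta\le C\sqrt\kappa$. Theorem 1 then gives $\Delta^*\le C\kappa^{1/6}$ for small $\kappa$. Discarding at most five records per sample to meet the divisibility condition changes this by $O(1/n)$.

**Necessity.** It suffices to prove the displayed bound, since we may pass to a subsequence. Put $\rho^2=c/4$ and $g=\rho^2/(1+\tau)$.

In both populations, let $Y$ be uniform on $\{-1,1\}^K$. Set $\widetilde Y_2=\dots=\widetilde Y_K=0$. For $l\ge2$ and $|\theta|\le1/4$, let $P_{\theta,l}$ be the law with

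$$\widetilde Y_1\in\{-1,1\},\qquad \mathbb E[\widetilde Y_1\mid Y]=\theta+\rho Y_l .$$

Then $V_{(1,l)}=1-\theta^2-g$, attained by the coefficient $\rho/(1+\tau)$ on $Y_l$. Every other pair has optimal coefficient zero, and pairs within $\{2,\dots,K\}$ have $V_f=0$. These laws therefore belong to the class.

Suppose a leaderboard has worst-case excess risk at most $\Delta\le1$. Let $\widehat\theta$ be $\widehat\mu_1-\widehat\mu_2$ truncated to $[-1,1]$, and put $\mathcal L=n(\widehat\theta-\theta)^2\le4n$. The triangle inequality through model $l$ gives

$$(\mathbb E_{\theta,l}\mathcal L)^{1/2}\le\sqrt{1-g+\Delta}+\sqrt\Delta\le1-\frac g2+\frac32\sqrt\Delta. \tag{4}$$

Let $P_{\theta,0}$ be the same construction with $\rho=0$. The likelihood ratio of one target record under $P_{\theta,l}$ against $P_{\theta,0}$ is

$$1+\frac{R\rho Y_l\widetilde Y_1}{1+\theta\widetilde Y_1}.$$

Its second moment is $1+\alpha\rho^2/(1-\theta^2)\le1+2\alpha\rho^2$. The ratios for two distinct indices have product moment one.

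Thus the uniform mixture over $l$ of the full-data laws has $\chi^2$-divergence from the null at most $e^{2n\rho^2}/(K-1)\le2K^{-1/2}$. The expectations of $\mathcal L$ under the mixture and the null differ by at most $6nK^{-1/4}=o(1)$.

Under the null, the Fisher information for $\theta$ is $n/(1-\theta^2)$. Apply the van Trees inequality (Gill and Levit, 1995) with the squared-cosine prior on $[-n^{-1/4},n^{-1/4}]$, whose information is $\pi^2\sqrt n$. It gives

$$\sup_\theta\mathbb E_{\theta,0}\mathcal L\ge\frac{n}{n/(1-n^{-1/2})+\pi^2\sqrt n}\to1 .$$

Together with (4), this yields $\sqrt\Delta\ge g/3-o(1)$, which is the claim. $\square$

### A.4 Proof of Theorem 3: Lower bound

Put $M=\lfloor K/2\rfloor$, and choose disjoint sets $\mathcal A,\mathcal B$ of $M$ models each. Draw $(I,J)$ uniformly from $\mathcal A\times\mathcal B$, and write $v=(e_I+e_J)/\sqrt2$ in terms of the coordinate vectors.

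In the target population, let $Y$ be standard normal, and set

$$U=\theta+\beta v^\top Y+W,\qquad \widetilde Y_k=U\,\mathbb I(k\in\mathcal A)+\sigma W_k,$$

with independent standard normal $W,W_1,\dots,W_K$. In the source population, take $m=0$ and $\Sigma_{\mathcal S}=\sigma^2I_K$.

The pair $\{I,J\}$ has bound at most $1+2\sigma^2+\tau\beta^2\sigma^2$. Pairs within $\mathcal A$ or within $\mathcal B$ have bound at most $2\sigma^2$.

Fix $i_0\in\mathcal A$ and $j_0\in\mathcal B$. Given a leaderboard with worst-case ratio $\Gamma'$, set $\widehat\theta=\widehat\mu_{i_0}-\widehat\mu_{j_0}$. The triangle inequality along $i_0,I,J,j_0$ gives

$$\{n\,\mathbb E(\widehat\theta-\theta)^2\}^{1/2}\le\sqrt{\Gamma'}\,\big\{(1+2\sigma^2+\tau\beta^2\sigma^2)^{1/2}+2\sqrt2\,\sigma\big\}.$$

For every $\sigma$, the full data can be simulated from $n$ copies of $(Y,U)$. Letting $\sigma\to0$ shows that $\Gamma$ is at least $n$ times the minimax risk for $\theta$ in that reduced experiment.

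Apply an orthogonal transformation to the $n$ records. It produces:

- a set $\mathcal D$ of $n-1$ records drawn with $\theta=0$;
- the standard normal vector $z=\sqrt n\,\bar Y$;
- the scalar $\sqrt n\,\bar U=\sqrt n\,\theta+\zeta$, where $\zeta=\beta v^\top z+w$ and $w$ is standard normal.

Here $z$, $w$ and $(\mathcal D,v)$ are independent. After mixing over $(I,J)$, this is a location problem with ancillary statistic $(\mathcal D,z)$. Under squared loss, its best equivariant estimator is minimax (Girshick and Savage, 1951). Hence

$$\Gamma\ge\mathbb E\operatorname{Var}(\zeta\mid\mathcal D,z)=1+\beta^2\,\mathbb E\|v-\mathbb E[v\mid\mathcal D]\|^2 .$$

Let $\widehat I,\widehat J$ be the marginal posterior modes. Every probability vector $p$ satisfies $1-\sum_ip_i^2\ge1-\max_ip_i$. The last expectation is therefore at least

$$\tfrac12\{\Pr(\widehat I\ne I)+\Pr(\widehat J\ne J)\}\ge\tfrac12\Pr\{(\widehat I,\widehat J)\ne(I,J)\}.$$

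Compare each record with the law in which $U\sim\mathcal N(0,1+\beta^2)$ is independent of $Y$. This bounds the mutual information between $(I,J)$ and $\mathcal D$ by $\frac n2\log(1+\beta^2)$.

Take $\epsilon=\delta/16$ and $1+\beta^2=M^{4(1-\epsilon)/n}$. For large $K$, Fano's inequality bounds the error probability below by $\epsilon-\log2/(2\log M)\ge\epsilon/2$. Also $\log M\ge(1-\epsilon)\log K$, and $4(1-\epsilon)^2\ge4-\delta/2$. Consequently,

$$\Gamma-1\ge\frac\epsilon4\big\{e^{(4-\delta/2)\kappa}-1\big\}\ge\frac{\epsilon\delta}8\,\kappa\,e^{(4-\delta)\kappa}.\qquad\square$$

### A.5 Proof of Theorem 3: Upper bound

**An elementary inequality.** Let $\varrho(x)=e^{8x^2}\mathbb I(|x|>1/8)$. For all real $g$ and $x$,

$$e^{(g+x)^2-x^2}\le1+2g(g+x)e^{2g^2}+\varrho(x). \tag{5}$$

To see this, put $z=g^2+2gx=2g(g+x)-g^2$, and note that $2g(g+x)\ge-x^2/2$. There are three cases.

- Suppose $|g|\ge2|x|$. Then $0\le z\le2g^2$, so $e^z-1\le ze^z\le2g(g+x)e^{2g^2}$.
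- Suppose $|g|<2|x|\le1/4$. Then $|z|\le|g|/2$, so $e^z\le1+z+z^2\le1+2g(g+x)-3g^2/4$. Also $0\le e^{2g^2}-1\le4g^2$, so $2g(g+x)(e^{2g^2}-1)\ge-g^2/32$. These two bounds give (5).
- Suppose $|g|<2|x|$ and $|x|>1/8$. If $g(g+x)\ge0$, use $z\le8x^2$. Otherwise $z<0$ and $|g|\le|x|$, so $2g(g+x)e^{2g^2}\ge-\frac{x^2}2e^{2x^2}\ge-\varrho(x)$.

**Pairwise estimates.** Define

$$G'=\sqrt n\,(\overline{\widetilde Y}-\mu),\qquad G''=\sqrt n\,(\bar Y_{\mathcal T}-\bar Y_{\mathcal S}).$$

Orthogonal transformations of the two samples supply $n-1$ observed independent copies of $(G',G'')$, independent of the sample means. Each copy is formed from one centered target record, by subtracting $\sqrt\tau$ times one centered source record from its $Y$ component. For $f=(j,k)$, the bound $V_f$ is the residual variance of $\nabla_fG'$ given $(G''_j,G''_k)$.

Set

$$\epsilon=\delta/30,\qquad T=\lfloor\epsilon n\rfloor,\qquad \nu=n-1-T,\qquad p=\lfloor(1-3\epsilon)n/2\rfloor.$$

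For large $n$, we have $\nu-2-2p\ge\epsilon n$ and $2/p\le(4+\delta)/n$.

For every pair, fit this two-variable regression without an intercept on the first $\nu$ copies. Let $\widehat a^f$ be its coefficient, extended by zeros, and let $\widehat V_f$ be its unbiased variance estimate. Let $\mathcal F$ denote the information in those copies. The remaining $T$ copies give residual vectors $\xi^1,\dots,\xi^T\in\mathbb R^{\mathcal E}$. The observable pairwise estimates are

$$d_f=\sqrt n\,\nabla_f\overline{\widetilde Y}-(\widehat a^f)^\top G''=\sqrt n\,\nabla_f\mu+\xi_f^0 .$$

Given $\mathcal F$, the vectors $\xi^0,\dots,\xi^T$ are i.i.d. centered Gaussian. Write $v_f$ for their coordinate variances. Standard Gaussian regression theory gives, for each $f$,

$$\frac{\widehat V_f}{V_f}\sim\frac{\chi^2_{\nu-2}}{\nu-2},\qquad \frac{v_f}{V_f}\sim1+\frac{\chi^2_2}{\chi^2_{\nu-1}},$$

where the three chi-square variables are independent. In particular, $\mathbb Ev_f=V_f\{1+2/(\nu-3)\}$.

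Since $\mathbb E(\chi_r^2)^{-p}=\prod_{i=1}^p(r-2i)^{-1}$ and $\|\chi_2^2\|_p\le2p$, we obtain $\|v_f/\widehat V_f\|_p\le2\epsilon^{-2}$. Therefore

$$\Omega:=\max_f\frac{v_f}{\widehat V_f}\quad\text{satisfies}\quad\|\Omega\|_p\le\Lambda:=2\epsilon^{-2}K^{2/p}. \tag{6}$$

**Reconciliation.** Put $\ell=\log(e+1/\kappa)$, $H=256e\Lambda\ell$ and $s_f^2=H\widehat V_f$. For a positive probability vector $w$ on $\mathcal E$, define

$$F_w(d)=\arg\min_{u\in\mathbb R^K:\ \sum_ku_k=0}\ \sum_fw_f\exp\{2(\nabla_fu-d_f)^2/s_f^2\}.$$

The objective is strictly convex and coercive on this subspace, so the minimizer is unique. Moreover, $\nabla F_w(d+\nabla c)=\nabla F_w(d)+\nabla c$ for every $c\in\mathbb R^K$.

Start with uniform weights $w^1$. At round $t$, set

$$x_f^t=\xi_f^t/s_f,\qquad h_f^t=\nabla_fF_{w^t}(\xi^t)/s_f,\qquad w_f^{t+1}\propto w_f^t\exp\{(h_f^t)^2-(x_f^t)^2\}.$$

The leaderboard is $\widehat\mu=(T\sqrt n)^{-1}\sum_{t=1}^TF_{w^t}(d)$. Its overall level is immaterial here.

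Write $g=h^t-x^t$. Differentiating the objective along the ray through its minimizer gives $\sum_fw_f^tg_fh_f^te^{2g_f^2}=0$. By (5), the normalizing constant in the weight update is at most $1+\sum_fw_f^t\varrho(x_f^t)$. Since $w_f^{T+1}\le1$ and $w_f^1\ge K^{-2}$, every pair satisfies

$$\sum_{t=1}^T\{(h_f^t)^2-(x_f^t)^2\}\le2\log K+\sum_{t=1}^TJ_t,\qquad J_t=\log\Big\{1+\sum_{f'}w_{f'}^t\varrho(x_{f'}^t)\Big\}.$$

Given $\mathcal F$, both $\xi^0$ and $\xi^t$ are independent of $w^t$, and they have the same law. Equivariance and Jensen's inequality therefore give

$$n\,\mathbb E\big[(\nabla_f\widehat\mu-\nabla_f\mu)^2\mid\mathcal F\big]\le v_f+H\widehat V_f\Big\{\frac{2\log K}T+\frac1T\sum_t\mathbb E[J_t\mid\mathcal F]\Big\}. \tag{7}$$

**The remainder.** On $\{\Omega\le e\Lambda\}$, each $x_{f'}^t$ has conditional variance at most $1/(256\ell)$. Since $\varrho(x)\le e^{1/8-\ell}e^{64\ell x^2}$, it follows that $\mathbb E[J_t\mid\mathcal F]\le2e^{-\ell}\le2\kappa$.

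On the complementary event, use $J_t\le1+8\max_{f'}(x_{f'}^t)^2$ and $H\le256\ell\Omega$. The Gaussian maximal inequality gives $H\,\mathbb E[J_t\mid\mathcal F]\le C\ell\,\Omega\log K$. By (6),

$$\mathbb E[\Omega^2\mathbb I(\Omega>e\Lambda)]\le\Lambda^2e^{2-p}.$$

Also $\|\widehat V_f\|_2\le2V_f$. By Cauchy–Schwarz, this event contributes at most $CV_f\ell\Lambda e^{-p/2}\log K\le C_\delta V_f\ell\Lambda\kappa$ to the expectation of (7).

Taking expectations in (7) now yields

$$\Gamma-1\le\frac2{\nu-3}+C_\delta\,\ell\Lambda\kappa .$$

Finally, $2/(\nu-3)\le C\kappa$ and $\Lambda\le2\epsilon^{-2}e^{(4+\delta)\kappa}$, which gives the stated bound. $\square$

### A.6 Proof of Theorem 4

We use the localization theorem of Schild et al. (2018). Let $\nabla$ be the incidence matrix of a graph on $K$ vertices, let $D$ be a positive diagonal matrix, and put

$$P=D\nabla(\nabla^\top D^2\nabla)^+\nabla^\top D.$$

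The theorem states that the entrywise absolute value $|P|$ has operator norm at most $C\log^2K$.

Write $\widehat s_f^{\,2}=\widehat S_{ff}$. The hypothesis implies $|\widehat S_{ff'}-S_{ff'}|\le2\delta\widehat s_f\widehat s_{f'}$. Over the affine set of linear reconciliations, minimize $\max_fN_f(\Pi)$, where

$$N_f(\Pi)=\widehat s_f^{\,-2}\Big\{(\Pi\widehat S\Pi^\top)_{ff}+2\delta\Big(\sum_{f'}|\Pi_{ff'}|\,\widehat s_{f'}\Big)^2\Big\}.$$

This objective is convex and coercive. Since $\Pi$ fixes $\nabla\mu$, it preserves unbiasedness, and

$$\mathbb E\{(\Pi d)_f-\nabla_f\mu\}^2=(\Pi S\Pi^\top)_{ff}\le\widehat s_f^{\,2}N_f(\Pi)\le(1+\delta)S_{ff}N_f(\Pi). \tag{8}$$

Given a positive probability vector $w$, take $D_{ff}=\sqrt{w_f}/\widehat s_f$ and $\Pi_w=D^{-1}PD$. This is weighted least squares, so it is a linear reconciliation. Because $P$ is an orthogonal projection and $\operatorname{tr}(D\widehat SD)=1$,

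$$\sum_fw_fN_f(\Pi_w)=\operatorname{tr}(PD\widehat SDP)+2\delta\,\big\||P|\sqrt w\big\|^2\le1+C\delta\log^4K .$$

The map $w\mapsto\inf_\Pi\sum_fw_fN_f(\Pi)$ is concave and nonnegative, so the same bound holds on the boundary of the simplex. By the minimax theorem,

$$\min_\Pi\max_fN_f(\Pi)\le1+C\delta\log^4K .$$

Substituting into (8) completes the proof. $\square$
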